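\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\K{\mathbb{K}}
\newcommand\Q{\mathcal{Q}}
\newcommand\A{\mathcal{A}}
\newcommand\U{\mathcal{U}}
\newcommand\h{\mathfrak{h}}
\newcommand\bE{\mathbf{E}}
\newcommand\bF{\mathbf{F}}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Resonant Speeds of Uniformly Stable Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider switched systems made of finitely many $C^1$ vector fields on $\R^d$ with a common equilibrium. We assume that the system is uniformly stable and that all convex combinations of the linearizations are Hurwitz.

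We prove that for every input $u$, chaotic or not, the system $\dot x=c\,f_{u(t)}(x)$ is locally asymptotically stable at all but finitely many speeds $c>0$. No Lyapunov function is assumed. For linear fields the stability is global and the Hurwitz condition is necessary. If the linearizations also share a weak quadratic Lyapunov function, an input has at most $(d-1)(d-2)/2$ exceptional speeds, and the order $d^2$ is attained.

The counting argument also gives $L^2$ decay, under every input, for linear symmetric hyperbolic systems that switch between constant coefficient modes whose convex combinations satisfy the Shizuta--Kawashima condition.
\end{abstract}

\section{Introduction}

Our subject is the asymptotic stability of a switched system $\dot x=f_{u(t)}(x)$ in $\R^d$ that is already known to be uniformly stable. This is the situation when the vector fields share a weak Lyapunov function. In that setting invariance principles are available for inputs with a dwell-time and for nonchaotic inputs \cite{BM,SVR,BJ,JN}.

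For general inputs, fast switching produces limit trajectories of the convexified system \cite{JN,MG}. It is then natural to require that every frozen convex combination of the fields be asymptotically stable. Jouan and Naciri \cite[Section 10]{JN} show that this is enough for analytic planar pairs, given a proper analytic weak Lyapunov function whose only critical point is the origin. With Balde \cite{BJN} they show that it is enough for two matrices with a weak quadratic Lyapunov function when the common kernel of the dissipations has dimension at most two, and the preprint \cite{BJN} conjectures the same in any dimension. For general uniformly stable systems the frozen condition is not sufficient, even in the plane \cite{BBM}.

We show that it fails only by isolated resonances. Let us fix an arbitrary input and run the system at speed $c>0$, which amounts to replacing $u(t)$ by $u(t/c)$. Suppose that the system is uniformly stable and that the convex combinations of its linearizations are Hurwitz. Then \emph{the origin is locally asymptotically stable at all but finitely many speeds} (Theorem~\ref{nonlinear}). For linear fields the conclusion is global and the Hurwitz condition is also necessary (Theorem~\ref{linear}). If in addition the linearizations share a weak quadratic Lyapunov function, the number of exceptions is at most $(d-1)(d-2)/2$, whatever the input and the number of modes (Theorem~\ref{count}). The exceptional speeds depend on the input, so these are not statements of uniform asymptotic stability, and they do not decide the conjecture of \cite{BJN}.

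The classical frozen-time theorems require slow variation, that is large $c$ \cite{Coppel}. Without uniform stability the dependence on the speed can be complicated, as shown for random switching in \cite{LMR}. For a linear system and a periodic input with monodromy $M(c)$, our finiteness statement follows by considering the entire function $\det(I-M(c)\otimes M(c))$. The difficulty is that a general input has no monodromy and that the norm which bounds the system need not be smooth. Periodic inputs detect the loss of stability of linear systems up to dimension three \cite{BoM}, but not in general \cite{Morris25}.

We replace the monodromy by limits of the flow along return times of the input. That such limits are related to projections is known from Morris \cite{Morris10}. A first order optimality condition attaches to these projections an algebraic relation, which we continue analytically in $c$. This step borrows from the theories of algebraic hulls of cocycles \cite{Zimmer} and of algebraic monoids \cite{Putcha}, but no result of either is used.

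Notations are fixed in Section~\ref{Statement}, and Section~\ref{Limit} reduces the problem to recurrent limit inputs. Section~\ref{Linear} treats linear systems and contains the main argument. Nonlinear systems follow in Section~\ref{Nonlinear}, and the explicit bound in Section~\ref{Weak}. Section~\ref{Hyperbolic} gives an application to hyperbolic systems. The examples of Section~\ref{Examples} show the limits of the statements.

\section{Statement of the Problem}\label{Statement}

Let $f_1,\dots,f_p$, $p\geq2$, be $C^1$ vector fields on $\R^d$ with $f_i(0)=0$, and let $B_i=\mathrm{d}f_i(0)$. We denote by $\Delta$ the simplex of probability vectors of $\R^p$, and for $\lambda\in\Delta$ we set $f_\lambda=\sum\lambda_if_i$ and $B_\lambda=\sum\lambda_iB_i$. The Euclidean norm is $|\cdot|$.

An \emph{input} is a right-continuous function $u:[0,+\infty[\to\{1,\dots,p\}$ with finitely many discontinuities on each bounded interval. The system at \emph{speed} $c>0$ is
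\begin{equation}\tag{$S_c$}
\dot x=c\,f_{u(t)}(x).
\end{equation}

\begin{defi}
The switched system is \emph{uniformly stable} if for each $\varepsilon>0$ there is $\delta>0$ such that, for every input, the solutions of $(S_1)$ with $|x(0)|\leq\delta$ exist and satisfy $|x(t)|\leq\varepsilon$ for all $t\geq0$.

A speed $c$ is \emph{resonant} for the input $u$ if every neighborhood of the origin contains an initial condition whose solution of $(S_c)$ does not tend to $0$.
\end{defi}

A change of time shows that uniform stability carries over to all speeds. For a uniformly stable system, $c$ is thus nonresonant exactly when $(S_c)$ is locally asymptotically stable for the given input. If the fields are linear, this stability is global. Our frozen condition is
\begin{equation}\tag{H}
B_\lambda\ \text{is Hurwitz for every }\lambda\in\Delta.
\end{equation}

\section{Limit Inputs and Convergence Results}\label{Limit}

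A \emph{relaxed input} is a measurable function $w:[0,+\infty[\to\Delta$. We identify the index $i$ with the $i$th vertex of $\Delta$, and we give the set $\U$ of relaxed inputs the weak-$*$ topology of $L^\infty$. The following facts are standard (see \cite[Theorem 1 and Section 10.1]{Sontag} and \cite[Proposition 2]{JN}). The space $\U$ is compact and metrizable, and the inputs are dense in it. The solution of $\dot x=cf_{w(t)}(x)$ depends continuously on $(c,x(0),w)$, uniformly on any compact time interval where it is defined.

The shift $(\sigma w)(t)=w(t+1)$ is continuous on $\U$. A \emph{limit input} of $u$ is a cluster point of $(\sigma^nu)_{n\geq0}$. The limit inputs form a nonempty compact invariant set, which contains a minimal one. By Birkhoff's theorem, $u$ therefore has a limit input $w$ that is \emph{uniformly recurrent}: for each neighborhood $\mathcal N$ of $w$, the set of integers $n$ with $\sigma^nw\in\mathcal N$ is infinite and has bounded gaps.

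\begin{prop}\label{reduction}
Let the switched system be uniformly stable and let $w$ be a limit input of $u$. If $\dot x=cB_{w(t)}x$ is uniformly exponentially stable, then $c$ is not resonant for $u$.
\end{prop}

\begin{proof}
We have $f_{w(t)}(x)=B_{w(t)}x+o(|x|)$ uniformly in $t$. By Lyapunov's theorem on the first approximation, there is $\eta>0$ such that the solutions of $\dot y=cf_{w(t)}(y)$ with $|y(0)|\leq\eta$ tend to $0$. Let $x$ be a solution of $(S_c)$ that starts close enough to $0$ to satisfy $|x(t)|\leq\eta$ for all $t$. Choose $n_j\to\infty$ such that $\sigma^{n_j}u\to w$ and $x(n_j)$ converges. Then $x(n_j+\cdot)$ converges on compact intervals to one of the above solutions $y$. Hence $\liminf|x(t)|=0$, and uniform stability gives $x(t)\to0$.
\end{proof}

For $c\in\C$ let $\Phi(c,t,w)$ be the fundamental matrix of $\dot x=cB_{w(t)}x$. It is entire in $c$ and continuous in $(c,t,w)$. We call the family $(B_i)$ \emph{contractive} if there is a norm $\|\cdot\|$ on $\R^d$ such that $\|e^{tB_i}\|\leq1$ for all $i$ and $t\geq0$. By density, the flow of any relaxed input between two times $s\leq t$, at any positive speed, then has norm at most $1$. If the semigroup $\mathcal S$ generated by the $e^{tB_i}$, $t\geq0$, is bounded, the family is contractive for $\|x\|=\sup_{M\in\mathcal S}|Mx|$. For a contractive family we set
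$$R(w)=\{c>0;\ \|\Phi(c,t,w)\|=1\ \text{for all }t\geq0\}.$$

\begin{lem}\label{basic}
Let $(B_i)$ be contractive and let $w$ be uniformly recurrent.
\begin{enumerate}
\item If $c>0$ is not in $R(w)$, then $\dot x=cB_{w(t)}x$ is uniformly exponentially stable.
\item If \emph{(H)} holds, then $R(w)$ is bounded.
\end{enumerate}
\end{lem}

\begin{proof}
1. There are $T$ and $\rho<1$ such that $\|\Phi(c,T,\cdot)\|\leq\rho$ on a neighborhood of $w$. The returns to this neighborhood have bounded gaps, so the flow has norm at most $\rho$ over every interval of some fixed length.

2. Let $t_0$ be a Lebesgue point of $w$, and choose $\tau$ with $\|e^{\tau B_{w(t_0)}}\|<1$. As $c\to+\infty$, the flow at speed $c$ from $t_0$ to $t_0+\tau/c$ tends to $e^{\tau B_{w(t_0)}}$.
\end{proof}

In the other direction we need a version of the relaxation theorem of \cite{ISW} in which one input serves for all speeds.

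\begin{lem}\label{shadow}
Let the $f_i$ be globally Lipschitz and let $w\in\U$. There is an input $u$ with the following property: for every $c>0$ and every bounded solution $y$ of $\dot y=cf_{w(t)}(y)$, some solution $x$ of $(S_c)$ satisfies $x(n)-y(n)\to0$.
\end{lem}

\begin{proof}
Choose $u$ on $[n,n+1[$ so that the flows of $u$ and $w$ from time $n$ to time $n+1$ differ by at most $e^{-n^2}$ for $|x|\leq n$ and $c\leq n$. Fix $c$ and $y$. Let $G_n$ be the flow of $(S_c)$ from $0$ to $n$, and let $L$ be a Lipschitz constant of the fields. Both $G_n$ and $G_n^{-1}$ are $e^{cLn}$-Lipschitz, so for large $n$
$$|G_{n+1}^{-1}y(n+1)-G_n^{-1}y(n)|\leq e^{cL(n+1)-n^2}.$$
Thus $G_n^{-1}y(n)$ has a limit $x_0$, and $|G_nx_0-y(n)|\leq e^{cLn}\sum_{j\geq n}e^{cL(j+1)-j^2}$, which tends to $0$.
\end{proof}

\section{The Linear Case}\label{Linear}

We begin with an algebraic lemma. It shows that one relation $\ell\Q x=0$ extends to two whole subspaces when $\Q$ is nearly preserved by matrices that are close to the projection $x\ell$.

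\begin{lem}\label{algebra}
Let $\Q$ be a linear space of complex $\nu\times\nu$ matrices, let $\h=\{Y;\ [Y,\Q]\subseteq\Q\}$, and let $\A$ be the associative algebra generated by $\h$. Let $x$ be a column and $\ell$ a row such that $\ell x=1$ and $\ell\Q x=0$. Assume that there are invertible matrices $\Psi_n$ such that
$$\Psi_n\to x\ell,\qquad \Psi_n\Q\Psi_n^{-1}\to\Q\quad\text{in the Grassmannian}.$$
Then $x\ell\in\A$ and $\ell\A\,\Q\,\A x=0$.
\end{lem}

\begin{proof}
The group $GL_\nu(\C)$ acts algebraically on pairs made of a space of matrices and a line of $\C^\nu$. Its orbits are locally closed submanifolds, and the orbit maps are submersions onto them. The image of $(\Q,\C x)$ by $\Psi_n$ tends to $(\Q,\C x)$. Hence there are $g_n\to I$ such that $M_n=g_n\Psi_n$ fixes this pair, and $M_n\to x\ell$.

The stabilizer $H$ of $\Q$ is an algebraic group with Lie algebra $\h$. Its identity component is generated by $\exp\h$, so it lies in $\A$, and it has a finite index $j$ in $H$. Therefore $x\ell=\lim M_n^j\in\A$.

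Fix a large $n$, and let $M$ be the multiple of $M_n$ for which $Mx=x$. The eigenvalue $1$ of $M$ is simple and the others have modulus less than $1$. So $M^i\to x\ell^*$ as $i\to\infty$, where $\ell^*M=\ell^*$ and $\ell^*x=1$. From $\ell M^i\Q x=\ell\Q M^ix=0$ we obtain $\ell^*\Q x=0$.

The map $Y\mapsto MYM^{-1}$ preserves $\h$. Let $Y\in\h$ belong to its generalized eigenspace for an eigenvalue $\alpha$. For $i$ large,
$$(M-\alpha)^iYx=0,\qquad \ell^*Y(M^{-1}-\alpha)^i=0.$$
If $|\alpha|\geq1$ the first equality gives $Yx\in\C x$. If $|\alpha|<1$ the second gives $\ell^*Y=0$. Consequently
$$\h=\h_1+\h_2,\qquad \h_1=\{Y\in\h;\ \ell^*Y=0\},\quad \h_2=\{Y\in\h;\ Yx\in\C x\}.$$
By the Poincar\'e--Birkhoff--Witt theorem, $\A$ is spanned by products in which the factors from $\h_1$ stand to the left of those from $\h_2$. So $\A x$ is the smallest $\h_1$-invariant space that contains $x$.

We now use twice the identity $QY=YQ-[Y,Q]$, for $Q\in\Q$ and $Y\in\h$. It shows that $\{\xi;\ \ell^*\Q\xi=0\}$ is $\h_1$-invariant, whence $\ell^*\Q\A x=0$. It also shows that the space of rows $\{q;\ q\Q\A x=0\}$ is invariant under right multiplication by $\h$. This space contains $\ell^*$, hence $\ell^*(x\ell)=\ell$, hence $\ell\A$.
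\end{proof}

\begin{prop}\label{finite}
If $(B_i)$ is contractive and satisfies \emph{(H)}, then $R(w)$ is finite for every uniformly recurrent $w$.
\end{prop}

\begin{proof}
Suppose that $R(w)$ is infinite. By Lemma~\ref{basic} it has a largest accumulation point $b\geq0$. Take $c_k\in R(w)\setminus\{b\}$ with $c_k\to b$. We will show that $R(w)$ contains an interval $]b,b+\delta[$, which contradicts the choice of $b$.

\medskip
\noindent\emph{Step 1. Return times and a first order condition.}
Consider the sequences of matrices $(M_k)_k$ of the form $M_k=\lim_n\Phi(c_k,T_n,w)$, where the integers $T_n\to\infty$ do not depend on $k$ and $\sigma^{T_n}w\to w$. They form a nonempty compact set for the product topology. This set is closed under termwise multiplication, as one sees by letting $j$ and then $n$ tend to infinity in
$$\Phi(c_k,T_n+T'_j,w)=\Phi(c_k,T_n,\sigma^{T'_j}w)\,\Phi(c_k,T'_j,w).$$
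A compact semigroup contains an idempotent. We can therefore fix $(T_n)$ such that $\sigma^{T_n}w\to w$ and, for each $k$, $\Phi(c_k,T_n,w)$ tends to a projection $P_k$. Since $c_k\in R(w)$, we have $\|P_k\|=1$. After passing to a subsequence of $(c_k)$, all the $P_k$ have the same rank $r\geq1$.

Let $\Psi=\bigwedge^r\Phi$, a matrix of size $\nu=\binom dr$, and let $\Gamma=\Psi^{-1}\partial_c\Psi$. We have
\begin{equation}\label{proj}
\Psi(c_k,T_n,w)\longrightarrow x_k\ell_k\quad(n\to\infty),\qquad\ell_kx_k=1,
\end{equation}
for some real column $x_k$ and real row $\ell_k$.

Fix $t\geq0$ and $c>0$. Running the system at speed $c$ up to time $t$ and then at speed $c_k$ up to time $T_n$ gives a contraction. So the limit $P_k\Phi(c_k,t,w)^{-1}\Phi(c,t,w)$ is a contraction. Its $r$th exterior power has rank one and eigenvalues of modulus at most $1$. Taking the trace, we get $\ell_k\Psi(c_k,t,w)^{-1}\Psi(c,t,w)x_k\leq1$, with equality at $c=c_k$. Hence
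\begin{equation}\label{first}
\ell_k\,\Gamma(c_k,t,w)\,x_k=0\qquad\text{for all }k\text{ and all }t\geq0.
\end{equation}

\medskip
\noindent\emph{Step 2. Returning spaces.}
Put $c=b+z^m$, where the integer $m\geq1$ will be fixed in Step 3, and write $\Psi_n(z)=\Psi(c,T_n,w)$. Choose $z_k$ with $b+z_k^m=c_k$. Let $\K$ be the field of germs of meromorphic functions at $z=0$. An element of $\K$ that vanishes at infinitely many $z_k$ is zero.

We work with $\K$-linear spaces of columns, of rows or of matrices of size $\nu$. A basis of such a space $E$ is holomorphic and pointwise independent on a small punctured disc $D$, where it spans spaces $E(z)$. Each operation of linear algebra commutes with evaluation on $D$ when $D$ is small enough. We shrink $D$ finitely many times without further notice, and we keep only the $z_k$ that lie in $D$.

Let $E_n$ be the image of $E$ under
$$\xi\mapsto\Psi_n\xi,\qquad q\mapsto q\Psi_n^{-1},\qquad\text{or}\qquad Y\mapsto\Psi_nY\Psi_n^{-1},$$
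according to its type. We say that $E$ \emph{returns} if $E_n(z)\to E(z)$ locally uniformly on some $D$. Since $\dim E_n(z)=\dim E(z)$, an equivalent condition is that on each relatively compact annulus of $D$ a basis of $E$ is a uniform limit of holomorphic sections of $E_n$. (To get these sections, project onto $E_n(z)$ along a coordinate subspace complementary to $E(z)$.) The derivatives of the sections then converge as well.

We will use the following principle.
\begin{quote}
$(*)$ Let $G$ be the kernel or the image of a matrix $L(z)$ built from bases of returning spaces and their derivatives. Suppose that the matrix $L_n(z)$ built in the same way from the approximating bases defines $G_n$. Then $G$ returns.
\end{quote}
Indeed $L_n\to L$, and all these matrices have the same constant rank. In particular intersections, annihilators and products of returning spaces return.

Let $\Q$ be the $\K$-span of the matrices $\Gamma(c,t,w)$, $t\geq0$, and choose a basis $\Gamma(c,t_j,w)$. By analytic continuation, $\Gamma(c,t,w)\in\Q(z)$ for all $t$ and all $z$ in a disc $D$ that does not depend on $t$. The cocycle identity gives
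$$\Gamma(c,t_j,\sigma^{T_n}w)=\Psi_n\big(\Gamma(c,T_n+t_j,w)-\Gamma(c,T_n,w)\big)\Psi_n^{-1}\in\Q_n(z),$$
and the left side tends to $\Gamma(c,t_j,w)$ locally uniformly in $c$. So $\Q$ returns. By $(*)$, so do $\h=\{Y;\ [Y,\Q]\subseteq\Q\}$ and the algebra $\A$ generated by $\h$. In view of (\ref{proj}) and (\ref{first}), Lemma~\ref{algebra} applies at each $z_k$:
\begin{equation}\label{spread}
x_k\ell_k\in\A(z_k),\qquad \ell_k\A(z_k)\,\Q(z_k)\,\A(z_k)x_k=0.
\end{equation}

\medskip
\noindent\emph{Step 3. After extracting a subsequence of $(z_k)$, there are returning spaces $E$ of columns and $F$ of rows such that}
\begin{equation}\label{pair}
F\Q E=0,\qquad x_k\in E(z_k)\ \text{ and }\ \ell_k\in F(z_k)\ \text{ for all large }k.
\end{equation}
The algebra $\A$ is obtained from the one for $m=1$ by extension of scalars. Over an algebraically closed field, the identity of $\A$ is a sum of orthogonal idempotents $e$ such that $e\A e$ is the sum of the line through $e$ and a nilpotent ideal. By Puiseux's theorem we can fix $m$ so that this holds over $\K$.

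Since $\ell_kx_k=1$, one of these idempotents satisfies $\ell_ke(z_k)x_k\neq0$ for infinitely many $k$, and we keep only those. At $z_k$ the matrix $e\,x_k\ell_k\,e$ belongs to $e\A e$ and has nonzero trace, so it is invertible on the range of $e$. It has rank one, and hence so has $e$. Write $e=\hat x\hat\ell$ with $\hat\ell\hat x=1$, and put
$$E=\A\hat x,\qquad F=\hat\ell\A.$$
At $z_k$ both $e$ and $x_k\ell_k$ belong to $\A$, and $\hat\ell x_k$ and $\ell_k\hat x$ are nonzero. Therefore $E(z_k)=\A(z_k)x_k$ and $F(z_k)=\ell_k\A(z_k)$. By (\ref{spread}), $F\Q E$ vanishes at the points $z_k$, and (\ref{pair}) follows.

It remains to see that $E$ and $F$ return. Let $U$ be a relatively compact annulus of $D$, large enough to contain some $z_k$. On $U$ the matrix $e$ is a uniform limit of holomorphic sections of $\A_n$. Let $e_n$ be the spectral projection of the $n$th section for its eigenvalue near $1$. For large $n$ it is a holomorphic section of $\A_n$ of rank one, and $e_n\to e$. Put $\tilde e_n=\Psi_n^{-1}e_n\Psi_n$, a section of $\A$.

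At $z_k$ we have $\Psi_n\tilde e_nx_k=e_n\Psi_nx_k\to ex_k\neq0$. So for large $n$ the restriction of $\tilde e_n$ to $E$ is nonzero near $z_k$. As $\tilde e_nE\subseteq E$, the range of $\tilde e_n$ lies in $E$ near $z_k$, and hence on all of $U$. This gives $\A_ne_n\hat x\subseteq E_n$. The left side contains sections that tend to a basis of $E$. So $E$ returns, and the inclusion is an equality for large $n$.

The equality means that $\A\tilde e_n\C^\nu=E$. At $z_k$ this implies $\ell_k\A\tilde e_n\neq0$, that is $F\tilde e_n\neq0$. As before, the rows of $\tilde e_n$ lie in $F$ on all of $U$. Thus $\hat\ell e_n\A_n\subseteq F_n$, and $F$ returns.

\medskip
\noindent\emph{Step 4. A minimal pair.}
Among all pairs of returning spaces that satisfy (\ref{pair}), choose one for which $\dim E+\dim F$ is minimal. Denote annihilators by $\perp$ and derivatives in $z$ by a prime. We claim that
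\begin{equation}\label{flat}
\xi'\in E+F^\perp\ \text{ for }\xi\in E,\qquad q'\in F+E^\perp\ \text{ for }q\in F,
\end{equation}
and that the same holds for $E_n,F_n$.

For sections $\xi$ of $E$ and $q$ of $F\cap E^\perp$ put $\beta(\xi,q)=q\xi'$. This form is $\K$-bilinear, so it can be evaluated on vectors at a point. Define $\beta_n$ from $E_n,F_n$ in the same way. Then $\beta_n\to\beta$ in the approximating bases. Since $\Psi_n^{-1}\Psi_n'\in\Q$ and $F\Q E=0$, we have
\begin{equation}\label{inv}
\beta_n(\Psi_n\xi,q\Psi_n^{-1})=\beta(\xi,q).
\end{equation}
By $(*)$, the space $E^1=\{\xi\in E;\ \beta(\xi,\cdot)=0\}$ returns. At $z_k$, let $q\in F\cap E^\perp$ and take $q_n\in F_n\cap E_n^\perp$ with $q_n\to q$. We have $\Psi_nx_k\to x_k$ and $q_n\Psi_n\to qx_k\ell_k=0$. So
$$\beta(x_k,q)=\lim\beta_n(\Psi_nx_k,q_n)=\lim\beta(x_k,q_n\Psi_n)=0.$$
The pair $(E^1,F)$ therefore satisfies (\ref{pair}), and minimality gives $E^1=E$. This is the first half of (\ref{flat}).

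For the second half use $\gamma(\xi,q)=q'\xi$, for $\xi\in E\cap F^\perp$ and $q\in F$. It also satisfies (\ref{inv}). At $z_k$, take $q_n\in F_n$ with $q_n\to\ell_k$. Then $q_n\Psi_n\to\ell_k$ and $\Psi_n\xi\to x_k\ell_k\xi=0$, so that
$$\gamma(\xi,\ell_k)=\lim\gamma(\xi,q_n\Psi_n)=\lim\gamma_n(\Psi_n\xi,q_n)=0.$$
Minimality now gives $\gamma=0$. Finally $\beta_n=0$ and $\gamma_n=0$ by (\ref{inv}).

\medskip
\noindent\emph{Step 5. Transport from one speed to another.}
Join some $z_k$ to an arbitrary $z_*\in D$ by a $C^1$ path in $D$. Primes now denote derivatives along the path. Let the columns of $\bE$ and the rows of $\bF$ be bases of $E$ and $F$, and let $\bE_n,\bF_n$ be approximating bases. Writing $^+$ for the Moore--Penrose inverse, we solve
$$a'=-(\bF\bE)^+\bF\bE'\,a,\qquad a_n'=-a_n\,\bF_n'\bE_n(\bF_n\bE_n)^+,$$
and set $\xi=\bE a$ and $q_n=a_n\bF_n$. We choose the initial values so that, at $z_k$, $\xi=x_k$ and $q_n\to\ell_k$.

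By (\ref{flat}), the columns of $\bF\bE'$ lie in the column space of $\bF\bE$, and the rows of $\bF_n'\bE_n$ lie in the row space of $\bF_n\bE_n$. It follows that $\xi'\in F^\perp$ and $q_n'\in E_n^\perp$. The matrices $\bF_n\bE_n$ tend to $\bF\bE$ and have the same constant rank. So the coefficients of the second equation are bounded uniformly in $n$, and so are the curves $q_n$. Now
$$(q_n\Psi_n\xi)'=q_n'(\Psi_n\xi)+(q_n\Psi_n)(\Psi_n^{-1}\Psi_n')\xi+(q_n\Psi_n)\xi'=0,$$
because $\Psi_n\xi\in E_n$, $q_n\Psi_n\in F$ and $F\Q E=0$. At $z_k$ the number $q_n\Psi_n\xi$ tends to $1$. It has the same value at $z_*$, so $\Psi_n(z_*)$ does not tend to $0$.

In particular $\Phi(c,T_n,w)$ does not tend to $0$ for any $c$ in some interval $]b,b+\delta[$. By Lemma~\ref{basic} this interval lies in $R(w)$.
\end{proof}

\begin{theo}\label{linear}
For a uniformly stable linear switched system the following statements are equivalent:
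\begin{enumerate}
\item every convex combination $B_\lambda$ is Hurwitz;
\item every input has only finitely many resonant speeds;
\item every input has at least one nonresonant speed.
\end{enumerate}
\end{theo}

\begin{proof}
$1\Rightarrow2$. The semigroup $\mathcal S$ is bounded, so the family is contractive. Let $w$ be a uniformly recurrent limit input of $u$. By Lemma~\ref{basic} and Proposition~\ref{reduction} the resonant speeds of $u$ belong to $R(w)$, which is finite.

$2\Rightarrow3$ is clear.

$3\Rightarrow1$. The semigroup $e^{tB_\lambda}$ is bounded. If $B_\lambda$ is not Hurwitz, it has a nonzero constant or periodic trajectory. Lemma~\ref{shadow}, applied to $w\equiv\lambda$, gives an input for which every speed is resonant.
\end{proof}

After a shift of the matrices, the theorem applies to every irreducible linear switched system. Let $\Lambda$ be the largest exponential growth rate of the solutions of $(S_1)$ over all inputs.

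\begin{cor}
Assume that the $B_i$ have no common invariant subspace other than $\{0\}$ and $\R^d$, and that all the eigenvalues of all the $B_\lambda$ have real part less than $\Lambda$. Then for every input $u$ and all but finitely many $c>0$, $e^{-c\Lambda t}\,\Phi(c,t,u)\to0$ as $t\to+\infty$.
\end{cor}

\begin{proof}
By Barabanov's theorem \cite{Barabanov}, irreducibility implies that the system defined by the matrices $B_i-\Lambda I$ is uniformly stable. It satisfies (H).
\end{proof}

\section{Stability Results for Nonlinear Systems}\label{Nonlinear}

We return to $C^1$ vector fields. We do not assume that the linearized system is uniformly stable, so we work with its diagonal blocks.

\begin{lem}\label{blocks}
If the switched system is uniformly stable, then in some basis the $B_i$ are block triangular and each family of diagonal blocks is contractive.
\end{lem}

\begin{proof}
Each $M\in\mathcal S$ is the differential at $0$ of the period map of a periodic input. The origin is a stable fixed point of this $C^1$ map, so the eigenvalues of $M$ have modulus at most $1$.

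Choose a block triangular form with irreducible diagonal blocks, and let $\mathcal S'$ be the semigroup induced on one block. Its linear span is an algebra that acts irreducibly. The kernel of the form $\operatorname{tr}(YZ)$ on this algebra is an ideal of nilpotent matrices, hence is zero by irreducibility. Take a basis $M_1,\dots,M_s$ of the algebra in $\mathcal S'$. Then $M\mapsto(\operatorname{tr}(MM_j))_j$ is a system of linear coordinates, and these are bounded by $d$ on $\mathcal S'$. So $\mathcal S'$ is bounded.
\end{proof}

\begin{theo}\label{nonlinear}
Let $f_1,\dots,f_p$ be $C^1$ vector fields that vanish at the origin. Assume that the switched system is uniformly stable and that every convex combination of the $\mathrm{d}f_i(0)$ is Hurwitz. Then for every input $u$ the system $\dot x=cf_{u(t)}(x)$ is locally asymptotically stable for all but finitely many $c>0$.
\end{theo}

\begin{proof}
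Let $w$ be a uniformly recurrent limit input of $u$. Each family of diagonal blocks given by Lemma~\ref{blocks} is contractive and satisfies (H). By Proposition~\ref{finite} and Lemma~\ref{basic}, outside a finite set of speeds all the diagonal blocks of $\dot x=cB_{w(t)}x$ are uniformly exponentially stable. By variation of constants so is the whole triangular system, and Proposition~\ref{reduction} applies.
\end{proof}

\section{The Case of a Weak Lyapunov Function}\label{Weak}

When the linearizations have a weak quadratic Lyapunov function, the resonant speeds can be counted. For smooth $A(t)$, bounds of the kind given by the next lemma can be read from the observability matrix of Silverman and Meadows \cite{SM}, which is polynomial in $c$. Limit inputs are only measurable, so we differentiate the linear relations between solutions instead of the coefficients.

\begin{lem}\label{counting}
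Let $A(t)$ be a bounded measurable complex matrix on an open interval, and let $c_1,\dots,c_N$ be distinct numbers. Let $x_j$ be a nonzero solution of $\dot x=c_jA(t)x$, and let $W(t)$ be the complex span of $x_1(t),\dots,x_N(t)$. Assume that for almost every $t$ the space $W(t)$ has dimension at most $r$ and contains no eigenvector of $A(t)$. Then $N\leq r(r+1)/2$.
\end{lem}

\begin{proof}
Let $X(t)$ be the matrix with columns $x_j(t)$ and let $C=\operatorname{diag}(c_j)$, so that $\dot X=AXC$. For $l\geq0$ put
$$Z_l(t)=\{a\in\C^N;\ X(t)C^ia=0\ \text{for }0\leq i<l\},\qquad W_l(t)=X(t)C^lZ_l(t).$$
We have $Z_0=\C^N$ and $W_0=W$. Since no $x_j$ vanishes, $Z_N=\{0\}$ by the Vandermonde determinant. Moreover $\dim W_l=\dim Z_l-\dim Z_{l+1}$, hence $\sum_l\dim W_l=N$. Finally $CZ_{l+1}\subseteq Z_l$, hence $W_{l+1}\subseteq W_l$.

On a subinterval all these dimensions are constant, and the orthogonal projections onto the $Z_l(t)$ are Lipschitz. Fix a time at which $X$ satisfies its equation, these projections are differentiable, and the assumptions on $W$ hold. Any vector of $Z_{l+1}$ at that time extends, by projection, to a section $a(t)$ of $Z_{l+1}(t)$. Differentiating $XC^ia=0$ gives
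$$XC^i\dot a=-AXC^{i+1}a,\qquad0\leq i\leq l.$$
The right side vanishes for $i<l$, so $\dot a\in Z_l$. The equality for $i=l$ then shows that $AW_{l+1}\subseteq W_l$.

If $W_{l+1}=W_l\neq\{0\}$, this space is invariant under $A$ and contains an eigenvector, which is excluded. So the dimensions of the $W_l$ decrease strictly until they reach $0$, and $N\leq r+(r-1)+\dots+1$.
\end{proof}

\begin{theo}\label{count}
Under the assumptions of Theorem~\ref{nonlinear}, suppose that there is a positive definite matrix $P$ with $B_i^TP+PB_i\leq0$ for all $i$. Set
$$K_i=\ker(B_i^TP+PB_i),\qquad\kappa=\max_{i\neq j}\dim(K_i\cap K_j).$$
Then the number of resonant speeds of any input is at most
$$\frac{\kappa(\kappa-1)}2\leq\frac{(d-1)(d-2)}2.$$
\end{theo}

\begin{proof}
We may assume that $P=I$, so that the family is contractive for the Euclidean norm. A Hurwitz matrix is not skew-symmetric, so $\kappa\leq d-1$. By Lemma~\ref{basic} and Proposition~\ref{reduction} it is enough to bound the cardinality of $R(w)$.

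Let $c_1,\dots,c_N\in R(w)$ be distinct, with $N\geq1$. For each $j$ there is a solution $x_j$ of $\dot x=c_jB_{w(t)}x$ with $|x_j|=1$ on $[0,1]$. Differentiating $|x_j|^2$ shows that, for almost every $t\in[0,1]$, $x_j(t)\in K_i$ whenever $w_i(t)>0$.

Let $J(t)$ be the set of indices $i$ such that $K_i$ contains all the $x_j(t)$. The $K_i$ are closed, so near a time where $J(t)$ has minimal cardinality it equals a fixed set $J$. On this interval $w$ is supported by $J$ almost everywhere. If $J=\{i\}$, then $|e^{tB_i}x|$ is constant on an interval for some $x\neq0$, hence constant for all $t$ by analyticity. This contradicts (H). So $K=\bigcap_{i\in J}K_i$ has dimension at most $\kappa$.

For almost every $t$ in the interval, the complexification $K^\C$ contains no eigenvector of $B_{w(t)}$. Indeed the eigenvalue of such a vector would have zero real part. The span $W(t)$ of the $x_j(t)$ lies in $K^\C$. Since $\dot x_j\in K$, we also have $B_{w(t)}W(t)\subseteq K^\C$. Thus $W(t)\neq K^\C$, for otherwise $K^\C$ would be invariant and contain an eigenvector. Lemma~\ref{counting} applies with $r=\kappa-1$.
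\end{proof}

\begin{rema}
Suppose that the $f_i$ share a $C^2$ weak Lyapunov function $V$ with positive definite Hessian $P$ at the origin. Then the system is uniformly stable, and
$$0\geq\mathrm{d}V(x)f_i(x)=x^TPB_ix+o(|x|^2)$$
gives $B_i^TP+PB_i\leq0$. So only (H) has to be checked. For smooth data the $K_i$ are the spaces of \cite[Section 8]{JN}. If $\kappa\leq1$, and in particular if $d=2$, no input has a resonant speed.
\end{rema}

\section{Partially Dissipative Hyperbolic Systems}\label{Hyperbolic}

For an equation on the whole space the frequency plays the part of the speed, and finitely many speeds carry no energy. The frozen condition then gives convergence with no exception. Consider
\begin{equation}\label{pde}
\partial_tv+\sum_{j=1}^nA^j_{u(t)}\partial_{x_j}v+L_{u(t)}v=0,\qquad x\in\R^n,\quad v\in\C^d,
\end{equation}
where the constant matrices $A_i^j$ and $L_i$ are real symmetric and $L_i\geq0$. For a unit vector $\omega$ write $A_\lambda(\omega)=\sum_{i,j}\lambda_i\omega_jA_i^j$ and $L_\lambda=\sum_i\lambda_iL_i$. The assumption below is the condition of Shizuta and Kawashima \cite{SK} for each convex combination. Decay rates for time-dependent coefficients are obtained in \cite{Wirth,CSZ} under further hypotheses on the time dependence. We make no such hypothesis, and we claim no rate.

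\begin{cor}
Assume that for every $\lambda\in\Delta$ and every unit vector $\omega$, no eigenvector of $A_\lambda(\omega)$ lies in $\ker L_\lambda$. Then for every input $u$, every solution of \emph{(\ref{pde})} with initial condition in $L^2(\R^n)$ tends to $0$ in $L^2(\R^n)$.
\end{cor}

\begin{proof}
At the frequency $c\omega$, $c>0$, the Fourier transform satisfies
$$\dot y=-\big(\mathrm{i}cA_{u(t)}(\omega)+L_{u(t)}\big)y,$$
and $|y|$ is nonincreasing. Fix a limit input $w$ of $u$. If some solution does not tend to $0$, a limit of its translates is a nonzero solution of constant norm for $w$. This limit satisfies $L_{w(t)}y=0$ and $\dot y=-\mathrm{i}cA_{w(t)}(\omega)y$ almost everywhere.

By Lemma~\ref{counting}, for each $\omega$ this happens for finitely many $c$. The propagator therefore tends to $0$ at almost every frequency. We conclude by Plancherel's theorem and dominated convergence.
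\end{proof}

\section{Examples}\label{Examples}

\begin{ex}\label{many}
The order $d^2$ in Theorem~\ref{count} is attained. Let $m\geq2$ and identify $\C^m\times\C^m$ with $\R^d$, $d=4m$. Put $T=\operatorname{diag}(2,4,\dots,2^m)$. For a Hermitian matrix $Q$ whose diagonal entries are equal to $1$, let
$$B(Q)=\begin{pmatrix}\mathrm{i}T&-Q\\Q&-I\end{pmatrix}.$$
Then $B(Q)+B(Q)^*=\operatorname{diag}(0,-2I)$, so $|x|^2$ is a weak Lyapunov function. An eigenvector for an imaginary eigenvalue would have the form $(y,0)$, with $y$ an eigenvector of $T$ and $Qy=0$. But $y$ is then a multiple of a basis vector $\varepsilon_j$, and $Q_{jj}=1$. So every $B(Q)$ is Hurwitz.

Let $h(t)=(e^{\mathrm{i}4^jt})_{1\leq j\leq m}$ and $Q(t)=h(t)h(t)^*$. This curve is bounded in the affine space of Hermitian matrices with unit diagonal. It therefore lies in a simplex of that space, with vertices $Q_1,\dots,Q_p$ and $p=m(m-1)+1$. The matrices $B_i=B(Q_i)$ satisfy the assumptions of Theorem~\ref{count}, and the barycentric coordinates of $Q(t)$ define a relaxed input $w$.

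For $j<l$ take $c=2^j+2^l$ and
$$y(t)=e^{\mathrm{i}c2^jt}\varepsilon_j-e^{\mathrm{i}c2^lt}\varepsilon_l.$$
Since $c2^j-4^j=c2^l-4^l$, we have $h(t)^*y(t)=0$. So $(y,0)$ is a solution of $\dot x=cB_{w(t)}x$ of constant norm. By Lemma~\ref{shadow}, there is one input for which all these speeds are resonant. They are distinct, and their number is $m(m-1)/2=d(d-4)/32$.
\end{ex}

\begin{ex}
For nonlinear fields the word ``locally'' cannot be removed from Theorem~\ref{nonlinear}. Take $m=2$ in Example~\ref{many}, so that $w$ has a solution of constant norm at speed $6$. Set
$$f_i(x)=\rho(x)B_ix,\qquad\rho(x)=2-\frac1{1+|x|^2}.$$
These fields are analytic and globally Lipschitz. They satisfy (H) and admit the weak Lyapunov function $|x|^2$. Every $f_\lambda$ is globally asymptotically stable, being a time change of $B_\lambda$.

For each $c\in\,]3,6[$ there is a sphere on which $c\rho=6$, and this sphere carries a solution of $\dot y=cf_{w(t)}(y)$. By Lemma~\ref{shadow}, there is one input for which $(S_c)$ fails to be globally asymptotically stable at every speed of $]3,6[$. For the same input, Theorem~\ref{count} gives local asymptotic stability at all but at most six speeds, since $\kappa=4$.
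\end{ex}

\begin{ex}
Uniform stability cannot be dropped either. Let
$$B_1=\begin{pmatrix}-\alpha&1\\-4&-\alpha\end{pmatrix},\qquad B_2=\begin{pmatrix}-\alpha&4\\-1&-\alpha\end{pmatrix},\qquad\alpha>0.$$
All the eigenvalues of all the $B_\lambda$ have real part $-\alpha$, so (H) holds. Consider the periodic input that uses each mode in turn during a time $\pi/4$. At speed $1$ its monodromy is $e^{-\alpha\pi/2}\operatorname{diag}(-4,-1/4)$. If $\alpha<(2\log4)/\pi$ the spectral radius exceeds $1$. It still does for $c$ close to $1$, so a whole interval of speeds is resonant.
\end{ex}

\end{document}
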